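# The sharp growth exponent of everywhere defined accretive operators on nonatomic $L^p$, $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real nonatomic $L^p$ space with $1<p<\infty$ and $p\neq2$, and put
$$M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p},\qquad N_p=1+M_p^{-2}.$$
We prove that every accretive operator defined on all of $X$, possibly set-valued and discontinuous, is bounded on bounded sets and grows at most like $\|x\|^{N_p}$, up to a logarithmic factor. A nonzero accretive operator on a connected open subset of $X$ cannot vanish at a point to an order greater than $N_p$. The exponent is optimal in both statements; for example, $N_4=9$. We also characterize the uniformly smooth spaces in which all everywhere defined accretive operators have polynomial growth.

**MSC:** 47H06; 47H09; 46E30

**Keywords:** Accretive operator; Variational inclusion; Nonexpansive mapping; Doubling inequality; Unique continuation; Uniform smoothness

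## 1 Introduction

In this paper $X$ is a real uniformly smooth Banach space of dimension at least two, $J$ is its normalized duality mapping, and $U(x,r)$ is the open ball with center $x$ and radius $r$. An operator $B:X\to2^X$ with domain $D(B)=\{x:Bx\neq\emptyset\}$ is accretive if
$$\langle u-v,J(x-y)\rangle\ge0,\qquad \forall u\in Bx,\ v\in By.$$
We measure its size by
$$m_B(x_0,r)=\sup\{\|v\|:v\in By,\ y\in U(x_0,r)\}.$$

Ceng and Shang [1] solve a variational inequality whose constraints include an inclusion $0\in Ax+Bx$. They work in uniformly convex and $q$-uniformly smooth spaces, with Hilbert spaces, $\ell_p$ and $L^p$ as the examples. Every mapping in their problem is Lipschitz except $B$, which only has to be $m$-accretive with nonempty values on a convex set $C$. We ask: *how large can such an operator be when $C=X$?*

In $\ell_p$, including $\ell_2$, it need not even be bounded on balls. The continuous accretive mapping $(Bx)_i=i\max\{x_i-1,0\}$ is unbounded on the vectors $2e_i$. The general positive result is local boundedness in the interior of the domain [2, 3]. Boundedness on bounded sets therefore appears as a separate hypothesis in convergence theorems, also for $L^p$; see, e.g., [4].

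For nonatomic $L^p$ with $1<p<\infty$ and $p\ne2$, the answer is different. Every everywhere defined accretive operator satisfies
$$m_B(x_0,R)\le K_p\Big(\frac Rr\Big)^{N_p}\Big(1+\log\frac Rr\Big)^{(N_p+p-1)/p}m_B(x_0,r)<\infty,\qquad 0<r\le R, \tag{1.1}$$
where $K_p$ depends only on $p$. The exponent $N_p$ cannot be lowered (Theorem 3.2). In a general uniformly smooth space, an estimate with some finite exponent holds exactly when the norms of the projections onto hyperplanes stay away from one (Theorem 3.1).

The closest earlier results are rigidity theorems of other kinds. The link between nonexpansive retracts and contractive projections onto hyperplanes goes back to Bruck [5] and Beauzamy and Maurey [6]. Franchetti [7] computed the least norm of a projection onto a hyperplane of $L^p[0,1]$. Compact perturbations of the identity on $L^p$ were studied by Benyamini and Lin [8], and the recent preprint [9] gives conditions under which continuous locally compact accretive mappings are constant. Two-valued test functions, which we also use, are familiar from this line of work.

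The number $M_p$ is the numerical radius of the quarter turn of $\ell_p^2$, and it occurs in estimates for the numerical index of $L^p$ [10, 11]. In Hilbert spaces, Kovalev [12] obtained quasisymmetry, and hence polynomial growth, under a strengthened monotonicity assumption. Our route from a differential inequality to doubling and unique continuation is modeled on that for elliptic equations [13]. We know of no earlier growth bound that follows from accretivity alone.

## 2 Preliminaries

Since $X$ is uniformly smooth, it is reflexive, and $J$ is single-valued and uniformly continuous on bounded sets. Moreover,
$$\|x+sh\|=1+s\langle h,Jx\rangle+o(s)\qquad(s\to0) \tag{2.1}$$
uniformly over unit vectors $x,h$. Put
$$\pi(X)=\inf\{\|P\|:P\text{ is a bounded linear projection of $X$ onto a closed hyperplane}\}.$$

An accretive operator $B$ is $m$-accretive if $I+\lambda B$ is onto for every $\lambda>0$. We recall some standard facts [14]. Such an operator is maximal accretive, and its resolvent $J_\lambda^B=(I+\lambda B)^{-1}$ is nonexpansive. The mapping $B_\lambda=(I-J^B_\lambda)/\lambda$ is accretive on $X$, $B_\lambda x\in BJ_\lambda^Bx$, and $\|B_\lambda y\|\le\|v\|$ for $v\in By$. Continuous accretive mappings of $X$ into $X$ are $m$-accretive. If $S$ is nonexpansive, then $I-S$ is accretive.

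**Lemma 2.1** *Let $B$ be accretive and let $V\subset X$ be nonempty and open.*

(i) *If every $y$ in a dense subset of $V$ has some $v\in By$ with $\|v\|\le m$, then $\|u\|\le m$ for all $x\in V$ and $u\in Bx$.*

(ii) *If $V\subset D(B)$, then $B$ is bounded on some ball contained in $V$.*

*Proof* (i) Choose $s>0$ with $x+su\in V$, and points $y_j\to x+su$ from the dense subset. Accretivity gives $\langle u,J(y_j-x)\rangle\le m\|y_j-x\|$. In the limit, $s\|u\|^2\le ms\|u\|$.

(ii) By Baire's theorem, for some integer $m$ the points having a value of norm at most $m$ are dense in a ball contained in $V$. Apply (i). □

**Lemma 2.2** *Suppose that $\pi(X)>1$. There are $\kappa,K_0>1$, depending only on $X$, such that*
$$m_B(x_0,\kappa r)\le K_0\,m_B(x_0,r)$$
*whenever $B$ is accretive and $U(x_0,r)\subset D(B)$.*

*Proof* Fix $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)<\pi(X)$. Let $x,u$ be unit vectors and let $H=\ker Jx$. We claim that some unit vector $h_0\in H$ satisfies $\langle u,Jh_0\rangle\ge\gamma$.

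Otherwise $|\langle u,Jh\rangle|\le\gamma\|h\|$ on $H$. Then $u\notin H$, and for $h\in H$ and $t\in\mathbb R$,
$$\|h+tu\|\ge\|h\|-\gamma|t|\ge\|h\|-\gamma\big(\|h\|+\|h+tu\|\big).$$
So the projection onto $H$ along $u$ has norm at most $(1+\gamma)/(1-\gamma)$, a contradiction.

Let $h$ be the normalization of $h_0-\varepsilon x$. By the uniform continuity of $J$, we can fix $\varepsilon\in(0,1)$, independently of $x$ and $u$, so that
$$\langle u,Jh\rangle\ge\gamma/2,\qquad\langle h,Jx\rangle\le-\varepsilon/2.$$
By (2.1), there are $s>0$ and $\kappa>1$, also independent of $x$ and $u$, with $\|x+sh\|\le1/\kappa$.

Now assume $x_0=0$. Let $0<\|x\|<\kappa r$ and $0\ne u\in Bx$, and take the vector $h$ associated with $x/\|x\|$ and $u/\|u\|$. Then $y=x+s\|x\|h$ lies in $U(0,r)$. For $v\in By$,
$$\frac\gamma2\|u\|\le\langle u,Jh\rangle\le\langle v,Jh\rangle\le m_B(0,r).$$
Thus $K_0=2/\gamma$ works. □

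From now on, $L^p$ denotes the real space $L^p(\mu)$, where $\mu$ is a nonzero $\sigma$-finite nonatomic measure, $1<p<\infty$ and $p\ne2$. Simple functions are understood to have supports of finite measure. Put $\psi(s)=|s|^{p-1}\operatorname{sgn}s$. Applied pointwise, $\psi$ is the duality mapping $J_p$ of $L^p$, so it may replace $J$ in the definition of accretivity. Note that $0<M_p<1$.

**Lemma 2.3**

(i) *There is a two-valued random variable $\xi$ with $\mathbb E|\xi|^p=1$, $\mathbb E\xi=-M_p$ and $\mathbb E\psi(\xi)=M_p$.*

(ii) *All unit vectors $e,h\in L^p$ satisfy $\langle h,\psi(e)\rangle\langle e,\psi(h)\rangle\ge-M_p^2$.*

(iii) $\pi(L^p)\ge1+M_p^2$.

*Proof* (i) Let $t\in(0,1)$ attain the maximum defining $M_p$. Let $\xi$ equal $1/t$ with probability $t^p/(1+t^p)$, and $-t$ otherwise. Then $\mathbb E|\xi|^p=1$ and
$$\mathbb E\xi=-\mathbb E\psi(\xi)=\frac{t^{p-1}-t}{1+t^p}.$$
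Replace $\xi$ by $-\xi$ if necessary.

(ii) By homogeneity, $|s\psi(t)-t\psi(s)|\le M_p(|s|^p+|t|^p)$ for all real $s,t$. After integration, the two factors $a,b$ in (ii) satisfy $|a-b|\le2M_p$. Hence $ab\ge-(a-b)^2/4\ge-M_p^2$.

(iii) A projection onto a closed hyperplane has the form $Ph=h-\langle h,\psi(x)\rangle u$, where $\|x\|=1=\langle u,\psi(x)\rangle$. Let $\xi$ take the value $\xi_1$ with probability $\tau$, and $\xi_2$ otherwise. Lyapunov's convexity theorem gives a set $E$ with
$$\int_E|x|^p\,d\mu=\int_Eu\psi(x)\,d\mu=\tau.$$
The function $h=(\xi_11_E+\xi_21_{E^c})x$ has norm one, $\langle h,\psi(x)\rangle=-M_p$ and $\langle u,\psi(h)\rangle=M_p$. Therefore $\|P\|\ge\langle Ph,\psi(h)\rangle=1+M_p^2$. □

The next lemma shows that an accretive matrix is controlled by its diagonal. It is the source of the exponent $N_p$.

**Lemma 2.4** *Equip $\mathbb R^d$ with the pairing $\langle a,\phi\rangle=\sum_i\mu_ia_i\phi_i$, where $\mu_i>0$. Let $T$ be a matrix with $\langle Th,\psi(h)\rangle\ge0$ for all $h$. Then $T_{ii}\geq0$, and*
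$$\langle Ta,\phi\rangle\le N_p\sum_i\mu_iT_{ii}b_i^p$$
*whenever $|a_i|\le b_i$ and $|\phi_i|\le b_i^{p-1}$ for all $i$.*

*Proof* Coordinate vectors give $T_{ii}\ge0$. Consider the pairs $(\mathbb Eh,\mathbb E\psi(h))$, where $h$ is a finitely valued real random variable with $\mathbb E|h|^p\le1$. They form a convex set containing $\pm(1,1)$ and, by Lemma 2.3(i), $\pm(-M_p,M_p)$. This set therefore contains the square $[-M_p,M_p]^2$.

After scaling, we can choose independent finitely valued $h_1,\dots,h_d$ with
$$\mathbb Eh_i=-M_pa_i,\qquad\mathbb E\psi(h_i)=M_p\phi_i,\qquad\mathbb E|h_i|^p\le b_i^p.$$
Then
$$0\le\mathbb E\langle Th,\psi(h)\rangle\le-M_p^2\sum_{i\ne j}\mu_iT_{ij}a_j\phi_i+\sum_i\mu_iT_{ii}b_i^p.$$
Divide by $M_p^2$ and add the diagonal terms, using $a_i\phi_i\le b_i^p$. □

**Lemma 2.5** *Let $1<\beta\le2$, and let $\eta$ have the density $\frac12(p+\beta-1)(1+|s|)^{-p-\beta}$. Put*
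$$\sigma=\Big(\frac{p+\beta-1}{\beta-1}\Big)^{1/p},\qquad\theta=\frac{2^{-p}}3.$$

(i) $\mathbb E(1+|\eta|)^p=\sigma^p$.

(ii) *Every compactly supported Lipschitz function $f$ satisfies*
$$\mathbb E\big[f'(\eta)(1+|\eta|)^p\big]=\beta\,\mathbb E\big[f(\eta)(1+|\eta|)^{p-1}\operatorname{sgn}\eta\big].$$

(iii) *If $w,g$ are real numbers with $|w|\le g$, there is $k$ with $|k|\le g/2$ and $\mathbb E\psi(k+g\eta)=\theta\psi(w)$.*

*Proof* Part (i) is a direct integration, and (ii) is integration by parts against $(1+|s|)^{-\beta}$.

For (iii), the function $\Theta(s)=\mathbb E\psi(s+\eta)$ is odd and continuous, and
$$\Theta(\tfrac12)=\tfrac12\mathbb E\big[\psi(\tfrac12+|\eta|)+\psi(\tfrac12-|\eta|)\big].$$
The bracket is nonnegative. It is at least $2^{1-p}$ on the event $|\eta|\le1/2$, whose probability is $1-(2/3)^{p+\beta-1}\ge1/3$. So $\Theta(1/2)\ge\theta$. If $g>0$, the equation $\Theta(k/g)=\theta\psi(w/g)$ therefore has a solution with $|k|\le g/2$. If $g=0$, take $k=0$. □

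## 3 Growth estimates and unique continuation criteria

**Theorem 3.1** *Let $X$ be uniformly smooth, of dimension at least two.*

(i) *If $\pi(X)>1$, there are $K,N>0$, depending only on $X$, such that every accretive $B$ with $D(B)=X$ satisfies*
$$m_B(x_0,R)\le K(R/r)^N\,m_B(x_0,r)<\infty,\qquad\forall x_0\in X,\ 0<r\le R.$$

(ii) *If $\pi(X)=1$, then for every sequence $\{\gamma_j\}_{j\ge1}$ of positive numbers there are a continuous $m$-accretive mapping $B:X\to X$ and points $x_j$ with $\|x_j\|=j+1$ and $\|Bx_j\|\ge\gamma_j$.*

*Proof* (i) By Lemma 2.1(ii), $B$ is bounded on some ball. Iterating Lemma 2.2 shows that it is bounded on every ball. Applying that lemma $\lceil\log_\kappa(R/r)\rceil$ times gives the estimate with $K=K_0$ and $N=\log_\kappa K_0$.

(ii) Define recursively
$$a_j=\gamma_j+j+1+3j\sum_{i<j}a_i,\qquad\varepsilon_j=2^{-j}/a_j.$$
Choose projections $P_jh=h-\langle h,x_j^*\rangle u_j$ onto hyperplanes with $\|x_j^*\|=1$ and $\|P_j\|\le1+\varepsilon_j$. Then $1\le\|u_j\|\le3$, and
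$$\langle h,x_j^*\rangle\langle u_j,Jh\rangle=\|h\|^2-\langle P_jh,Jh\rangle\ge-\varepsilon_j\|h\|^2.$$
The difference quotients of $s\mapsto(s-j)_+$ lie in $[0,1]$. Hence each mapping
$$A_jx=\big(\langle x,x_j^*\rangle-j\big)_+u_j+\varepsilon_jx$$
is accretive.

On a bounded set only finitely many of the nonlinear terms are nonzero, and $\sum_ja_j\varepsilon_j=1$. So $B=\sum_ja_jA_j$ is continuous and accretive, hence $m$-accretive. If $\|x_j\|=\langle x_j,x_j^*\rangle=j+1$, then
$$\|Bx_j\|\ge a_j-3j\sum_{i<j}a_i-(j+1)=\gamma_j.\qquad\square$$

Hilbert spaces and $\ell_p$ fall under (ii). By Lemma 2.3(iii), $L^p$ falls under (i), and we now determine its optimal exponent.

**Theorem 3.2** *Let $X=L^p(\mu)$ be real, where $\mu$ is nonzero, $\sigma$-finite and nonatomic, $1<p<\infty$ and $p\neq2$. Let $B$ be accretive with $D(B)=X$, and let $x_0\in X$ and $0<r\le R$. Then:*

(i) *Estimate (1.1) holds.*

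(ii) *Without any constant or logarithmic factor,*
$$\inf\Big\{\frac{\langle u,J(x-x_0)\rangle}{\|x-x_0\|}:u\in Bx,\ \|x-x_0\|\ge R\Big\}\le\Big(\frac Rr\Big)^{N_p}m_B(x_0,r).$$

(iii) *The mapping $B_0x=\|x\|^{N_p-1}x$ is $m$-accretive. For $x_0=0$ it gives equality in (ii), and it shows that the power $N_p$ of $R/r$ in (1.1) cannot be lowered.*

*Proof* Assume $x_0=0$ and write $m(s)=m_B(0,s)$. This quantity is finite by Theorem 3.1. Fix $\beta\in(1,2]$, take $\sigma$ and $\theta$ from Lemma 2.5, and put $\nu=\beta N_p$.

In Steps 1–3 we fix simple functions $x,k,g$ and a number $\Lambda$ such that
$$g\neq0,\qquad|x|\le g/2,\qquad|k|\le g/2,\qquad\Lambda>\sigma\|g\|,\qquad\Lambda\ge r. \tag{3.1}$$
Besides accretivity, these steps use only the following: for some $\Lambda'>\Lambda$, we have $U(0,\Lambda')\subset D(B)$ and $L:=m(\Lambda')<\infty$.

*Step 1. Reduction to finite dimensions.*

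Divide the support of $g$ into finitely many sets of positive measure on which $x,k,g$ are constant. Divide each of these into $n$ cells of equal measure, and let $\mu_1,\dots,\mu_d$ be the measures of all the cells. Identify the span $X_n$ of their indicator functions with $\mathbb R^d$.

Let $Q$ be the averaging projection of $X$ onto $X_n$. It has norm one, and $\langle Qv,\phi\rangle=\langle v,\phi\rangle$ for $\phi\in X_n$. Since $\psi$ maps $X_n$ into itself, the set
$$\{(y,Qv):y\in X_n,\ \|y\|<\Lambda',\ v\in By\}$$
is accretive. So is its closure $\Gamma$.

The set $\Gamma$ is compact, and its sections over $\|y\|<\Lambda'$ are nonempty. It therefore has a Borel selection $A$ there, for instance the lexicographically smallest point of each section. The mapping $A$ is accretive, and
$$\|A(y)\|\le m(s)\qquad\text{whenever }\|y\|<s\le\Lambda'. \tag{3.2}$$

*Step 2. Random test vectors.*

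Let $\eta_1,\dots,\eta_d$ be independent copies of the variable in Lemma 2.5. Define elements of $X_n$ by
$$b_i=g_i(1+|\eta_i|),\qquad Y_i=x_i+k_i+g_i\eta_i,\qquad\phi_i=b_i^{p-1}\operatorname{sgn}\eta_i,\qquad\zeta=\psi(Y-x).$$
By (3.1),
$$|Y_i|\le b_i,\qquad|\phi_i|\le b_i^{p-1},\qquad|\zeta_i|\le b_i^{p-1}. \tag{3.3}$$

The variable $Z=\|b\|^p=\sum_i\mu_ib_i^p$ has mean $\sigma^p\|g\|^p$. By the weak law of large numbers, applied on each of the original sets, it converges in probability to this mean as $n\to\infty$.

Fix $\Lambda_1\in(\sigma\|g\|,\Lambda)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,\Lambda_1^p]$ and zero on $[\Lambda^p,\infty)$. These choices do not depend on $n$, and
$$\varepsilon_n:=\mathbb P(Z>\Lambda_1^p)\to0.$$
For $0<t\le1$, put
$$F(t)=\mathbb E\big[\chi(Z)\langle A(tY),\phi\rangle\big],\qquad H(t)=\mathbb E\big[\chi(Z)\langle A(tY),\zeta\rangle\big].$$
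The integrands are taken to be zero when $\chi(Z)=0$. Otherwise $\|Y\|<\Lambda$, and the dual norms of $\phi$ and $\zeta$ are at most $\Lambda^{p-1}$.

*Step 3. We show that*
$$H(1)\le(\Lambda/r)^\nu\big(\Lambda^{p-1}m(r)+e_n\big),\qquad e_n:=p\|\chi'\|_\infty L\Lambda^{2p-1}\varepsilon_n\to0. \tag{3.4}$$

Fix $t_0\in(0,r/\Lambda)$. For the moment, replace $A$ by its convolution with a standard nonnegative mollifier of sufficiently small support. The new mapping is smooth and accretive on a neighborhood of $\{\|y\|\le\Lambda\}$. By (3.2), it is bounded there by $L$, and by $m(r)$ on $\{\|y\|\le t_0\Lambda\}$. In particular,
$$F(t_0)\le\Lambda^{p-1}m(r),\qquad H(t_0)\le\Lambda^{p-1}m(r). \tag{3.5}$$

Its Jacobian matrices satisfy the hypothesis of Lemma 2.4. Put
$$\Delta(t)=\mathbb E\Big[\chi(Z)\sum_i\mu_i\,\partial_iA_i(tY)\,b_i^p\Big].$$
The cutoff confines $(\eta_1,\dots,\eta_d)$ to a compact set, so we may differentiate under the expectation. Lemma 2.4 and (3.3) give
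$$F'(t)\le N_p\Delta(t),\qquad H'(t)\le N_p\Delta(t). \tag{3.6}$$

Next apply Lemma 2.5(ii) to the function $\eta_i\mapsto\chi(Z)A_i(tY)$, with the other coordinates fixed. Multiply by $\mu_ig_i^{p-1}$, take expectations and sum over $i$. Since $\partial Z/\partial\eta_i=p\mu_ig_i\phi_i$, this yields
$$t\Delta(t)+p\,\mathbb E\Big[\chi'(Z)\sum_i\mu_iA_i(tY)\phi_i\,\mu_ib_i^p\Big]=\beta F(t).$$
Where $\chi'(Z)\ne0$, we have $\Lambda_1^p<Z<\Lambda^p$. There $\mu_ib_i^p\le\Lambda^p$, and Hölder's inequality gives $\sum_i\mu_i|A_i(tY)\phi_i|\le L\Lambda^{p-1}$. The second term on the left therefore has absolute value at most $e_n$. Hence
$$t\Delta(t)\le\beta\big(F(t)+e_n\big). \tag{3.7}$$

By (3.6) and (3.7), the function $t^{-\nu}(F(t)+e_n)$ is nonincreasing. Using the same two inequalities for $H$, we get
$$H(1)-H(t_0)\le\int_{t_0}^1\frac\nu t\big(F(t)+e_n\big)\,dt\le(t_0^{-\nu}-1)\big(F(t_0)+e_n\big).$$
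Together with (3.5), this gives $H(1)\le t_0^{-\nu}(\Lambda^{p-1}m(r)+e_n)$.

The mollified mappings are uniformly bounded and converge to $A$ almost everywhere, and $Y$ has a density on $\mathbb R^d$. So the last inequality also holds for the original $A$. Letting $t_0\uparrow r/\Lambda$ proves (3.4).

*Step 4. Proof of* (i).

Let $x,w$ be simple functions with $\|x\|<R$ and $\|w\|=R$, and let $u\in Bx$. Put $g=2|x|+|w|$ and $\Lambda=3\sigma R$. Lemma 2.5(iii) gives a simple function $k$ such that (3.1) holds and $\mathbb E\zeta=\theta\psi(w)$.

Since $(x,Qu)\in\Gamma$, we have $\langle A(Y),\zeta\rangle\ge\langle u,\zeta\rangle$ whenever $\chi(Z)\ne0$. Also, by Hölder's inequality,
$$\mathbb E\big[(1-\chi(Z))Z^{(p-1)/p}\big]\le\varepsilon_n^{1/p}\Lambda^{p-1}.$$
Consequently,
$$H(1)\ge\theta\langle u,\psi(w)\rangle-\|u\|\,\varepsilon_n^{1/p}\Lambda^{p-1}.$$
Combine this with (3.4), let $n\to\infty$, and take the supremum over $w$. We obtain
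$$\theta R^{p-1}\|u\|\le(\Lambda/r)^\nu\Lambda^{p-1}m(r).$$
Simple functions are dense, so Lemma 2.1(i) gives
$$m(R)\le3\cdot2^p\,(3\sigma)^{p-1+\nu}\,(R/r)^\nu\,m(r). \tag{3.8}$$
For later use, note that (3.8) only requires $B$ to be accretive, with nonempty and uniformly bounded values on $U(0,4\sigma R)$.

Now put $\ell=1+\log(R/r)$ and choose $\beta=1+1/\ell$. Then $\sigma^p=p\ell+1$ and $\nu=N_p+N_p/\ell$. Both $(R/r)^{N_p/\ell}$ and $(3\sigma)^{N_p/\ell}$ are bounded by constants depending only on $p$. Thus (3.8) implies (1.1).

*Step 5. Proof of* (ii).

Let $a$ be the infimum in (ii). We may assume $a>0$. Take $\beta$ so close to one that $\sigma>2$. Apply Steps 1–3 with $x=k=0$, a simple function $g\ge0$ of norm $R/(\sigma-2)$, and $\Lambda=(\sigma+1)\|g\|$.

By the definition of $\Gamma$, we have $\langle A(y),\psi(y)\rangle\ge a\|y\|^{p-1}$ for $R<\|y\|<\Lambda'$. By the law of large numbers and Minkowski's inequality, $\|Y\|$ converges in probability to
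$$\|g\|(\mathbb E|\eta_1|^p)^{1/p}\ge(\sigma-1)\|g\|>R.$$
Here $\zeta=\psi(Y)$. The integrand of $H(1)$ is thus at least $aR^{p-1}$ with probability tending to one, and its absolute value never exceeds $L\Lambda^{p-1}$. So (3.4) gives
$$aR^{p-1}\le(\Lambda/r)^\nu\Lambda^{p-1}m(r).$$
As $\beta\downarrow1$, we have $\sigma\to\infty$, $\Lambda\to R$ and $\nu\to N_p$. This proves (ii).

*Step 6. Proof of* (iii).

Let $y\ne0$, $e=y/\|y\|$ and $\|h\|=1$. By Lemma 2.3(ii),
$$\frac d{dt}\Big|_{t=0}\langle B_0(y+th),\psi(h)\rangle=\|y\|^{N_p-1}\Big(1+M_p^{-2}\langle h,\psi(e)\rangle\langle e,\psi(h)\rangle\Big)\ge0.$$
At $y=0$ the derivative is zero. Hence $B_0$ is accretive, and it is $m$-accretive because it is continuous. For this mapping $m(s)=s^{N_p}$, and the infimum in (ii) equals $R^{N_p}$. □

**Corollary 3.1** *Let $X$ be uniformly smooth with $\pi(X)>1$. If the domain of an $m$-accretive operator $B$ has an interior point, then $D(B)=X$. In particular, Theorem 3.1(i) applies to $B$, and so does Theorem 3.2 when $X=L^p$.*

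*Proof* By Lemma 2.1(ii), $B$ is bounded on a ball contained in $D(B)$. The mappings $B_\lambda$ obey the same bound on that ball. Theorem 3.1(i) then gives $\sup_{\lambda>0}\|B_\lambda x\|<\infty$ for every $x\in X$.

Consequently $J_\lambda^Bx\to x$ as $\lambda\to0$, and $B_\lambda x$ converges weakly to some $u$ along a sequence $\lambda\to0$. For $v\in By$, pass to the limit in
$$\langle B_\lambda x-v,J(J_\lambda^Bx-y)\rangle\ge0.$$
We get $\langle u-v,J(x-y)\rangle\ge0$, and maximality gives $u\in Bx$. □

**Corollary 3.2** *Let $X$ be as in Theorem 3.2, and let $N>N_p$.*

(i) *Let $B$ be accretive, let $V\subset D(B)$ be open and connected, and let $x_0\in V$. If*
$$\liminf_{r\to0}r^{-N}m_B(x_0,r)=0,$$
*then $Bx=\{0\}$ for every $x\in V$.*

(ii) *Let $S:X\to X$ be nonexpansive with $S\ne I$. For every bounded set $D\subset X$ there is $c>0$ such that*
$$\sup_{y\in U(x_0,r)}\|y-Sy\|\ge c\,r^N,\qquad\forall x_0\in D,\ 0<r\le1.$$

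*Both statements fail for every $N<N_p$.*

*Proof* (i) The hypothesis implies that $B$ is bounded near $x_0$. Choose $\beta\in(1,2]$ with $\beta N_p\le N$. For a sufficiently small fixed $R$, estimate (3.8) applies with center $x_0$. Letting $r\to0$ along a suitable sequence gives $m_B(x_0,R)=0$.

Let $V_0$ be the set of points of $V$ near which $B$ vanishes. It is open and nonempty. Suppose that $x\in V\cap\overline{V_0}$. Choose $s>0$ with $U(x,3s)\subset V$, and $x_1\in V_0\cap U(x,s)$. Since $U(x_1,2s)\subset V$, repeated use of Lemma 2.2 shows that $B$ vanishes on $U(x_1,2s)$. Thus $x\in V_0$, and connectedness gives $V_0=V$.

(ii) Choose $z$ with $Sz\ne z$, and $R\ge1$ with $z\in U(x_0,R)$ for all $x_0\in D$. Apply (1.1) to $I-S$, and absorb the logarithm into $(R/r)^{N-N_p}$.

For $N<N_p$, the operator $B_0$ contradicts (i). Its resolvent $S=(I+B_0)^{-1}$ contradicts (ii), because $\|y-Sy\|=\|Sy\|^{N_p}\le\|y\|^{N_p}$. □

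*Remark* 3.1 The results compare with earlier work as follows.

(a) On nonatomic $L^p$ with $1<p<\infty$ and $p\ne2$, the local boundedness theorem of [3] becomes, for everywhere defined operators, a global estimate with the optimal exponent. For such operators, a hypothesis of boundedness on bounded sets, as in [4], is automatically satisfied.

(b) On these spaces, Corollary 3.1 and Theorem 3.2 apply to the operator $B$ of [1] whenever $C$ has an interior point. They give no growth bound for $B$ when $C$ has empty interior. Corollary 3.2(ii) applies in either case to each nonexpansive mapping of [1] composed with the retraction $\Pi_C$, unless this composition is the identity.

(c) For $p=4$, the substitution $s=1/t-t$ gives $(t-t^3)/(1+t^4)=s/(s^2+2)$. Hence $M_4^2=1/8$ and $N_4=9$. So $x\mapsto(\int_0^1x^4)^2x$ is an accretive polynomial of degree nine on $L^4[0,1]$, and no accretive polynomial mapping of that space has a higher degree.

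(d) We have not determined whether a logarithmic factor is necessary in (1.1), or whether Corollary 3.2 holds at $N=N_p$.
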